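# Overloading Does Not Preserve Convergence: Lower Bounds for the QR and Jacobi Algorithms over the Dual Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

A program for the symmetric eigenvalue problem can be run over the dual numbers by overloading its operations. Gutin gives a meaning to the divisions by zero divisors that then occur, by computing with Laurent series and truncating the result. We ask whether the overloaded iterations converge.

Consider the tridiagonal QR algorithm in exact arithmetic, with shift polynomials computed by field operations, square roots and comparisons, and with deflation only at exact zeros. For order $n\geq6$, we prove that some strategy with shifts of degree at most $d$ converges on every symmetric tridiagonal matrix over the dual numbers if and only if $d\geq\lfloor n/2\rfloor$. A single integer matrix of order $6$ defeats all strategies with single or double shifts and rational constants.

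For $n=4$ and for $n\geq6$, we also construct a symmetric matrix over the dual numbers on which no sequence of Jacobi steps converges, even if each step diagonalises a principal submatrix of order up to $n-2$. Finally, the number of terms of the input series needed to determine the limiting eigenvectors of a real symmetric pencil of order $n$ is, in the worst case, quadratic in $n$.

## 1 Introduction

Gutin's thesis [8] transports algorithms of numerical linear algebra to $*$-algebras by overloading seven operations. The simplest $*$-algebra with a radical is that of the dual numbers $\mathbb R[\varepsilon]/(\varepsilon^2)$, with the trivial involution. Every symmetric matrix $X+\varepsilon Y$ over it has an orthogonal eigendecomposition. When $X$ has a multiple eigenvalue, however, an iterative algorithm may have to divide one multiple of $\varepsilon$ by another. The thesis calls this the *division problem*. Its remedy is to compute in a completed localisation, which here is the field $\Lambda=\mathbb R((\varepsilon))$ [8, Sections 3.2, 6.4 and 7.3].

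This gives a meaning to each step. The convergence of the resulting iterations is left to future work [8, Section 9.4]. We show that convergence fails in general, and that no choice of pivots, or of computed shifts of bounded degree, restores it. For the QR algorithm we find exactly how large the degree must be.

### 1.1 Programs, Steps and Strategies

Let $\mathbb K\supset\Lambda$ be the real closed field of formal real Puiseux series, in which $\varepsilon$ is a positive infinitesimal. An element is *finite* if it has no negative exponents, and its *standard part* $\operatorname{st}(x)$ is then its constant term. A matrix $X+\varepsilon Y$ over the dual numbers is lifted to the same expression over $\mathbb K$. We write $\operatorname{off}(X)$ for the Frobenius norm of the off-diagonal part of $X$.

As in [8, Section 4.5], a *program* uses field operations, square roots of non-negative elements, sign tests and loops. It may contain finitely many real constants. We run programs over $\mathbb K$, so that no square root of a positive element is refused. This includes every computation in $\Lambda$.

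A symmetric tridiagonal matrix is *unreduced* if its subdiagonal entries are non-zero. Every symmetric tridiagonal matrix is a direct sum of unreduced blocks. A *QR step* selects one such block $B$ and a non-zero polynomial $p$, the *shift*, and performs
$$p(B)=QR,\qquad B\longmapsto Q^TBQ ,$$
with $Q$ orthogonal and $R$ upper triangular. A *QL step* is the same with $R$ lower triangular. If $p(B)$ is singular, any factorisation that keeps the matrix tridiagonal is allowed.

A *strategy of degree $d$* is a program that chooses a sequence of steps whose shifts have degree at most $d$. It may use the whole history of the iteration, and any finite number of operations for each choice. The Rayleigh and Wilkinson shifts have degree $1$, and the Francis double shift has degree $2$.

A *Jacobi step of order $b$* selects at most $b$ indices. It applies an orthogonal similarity, acting on these indices only, that diagonalises the corresponding principal submatrix. The ordinary Jacobi method has $b=2$.

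In both cases, let $U_k$ be the product of the first $k$ orthogonal factors, so that the iterates of $H$ are $H_k=U_k^THU_k$. The iteration *converges over the dual numbers* if, for all large $k$,
$$H_k=X_k+\varepsilon Y_k+o(\varepsilon)\tag{1}$$
with real $X_k$ and $Y_k$, and $\operatorname{off}(X_k)$ and $\operatorname{off}(Y_k)$ tend to $0$.

It *converges to all orders* if the $U_k$ have entries in $\mathbb R[[\varepsilon]]$ and, up to the signs of their columns, tend coefficientwise to an orthogonal matrix $V$ with $V^THV$ diagonal. This implies convergence over the dual numbers.

### 1.2 Three Lower Bounds

**Theorem A (The degree of the shifts).** *Put $m=\lfloor n/2\rfloor$.*

1. *Let $n\geq6$, and consider a strategy of degree less than $m$, which may use both QR and QL steps. There are a symmetric tridiagonal matrix $X+\varepsilon Y$ of order $n$ and a real $c>0$ such that every iterate of the form (1) satisfies*
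$$\bigl|(X_k)_{m-1,m}\,(Y_k)_{m,m+1}\bigr|\geq c .$$
*In particular, the iteration does not converge over the dual numbers.*
2. *For every $n\geq2$ there is a strategy of degree $m$, with rational constants and QR steps only, that converges to all orders on every symmetric tridiagonal matrix of order $n$ over $\mathbb R[[\varepsilon]]$. All its computations take place in $\Lambda$.*

The inequality in part (1) shows that if the standard parts approach diagonal form, then an off-diagonal dual part tends to infinity. The strategy in part (2) has no access to the coefficients of the series, and is not told which eigenvalues have equal standard parts. It applies to dense symmetric matrices after Householder reduction in $\Lambda$.

**Theorem B (The order of the Jacobi steps).** *Let $n=4$ or $n\geq6$. There is a symmetric matrix $X+\varepsilon Y$ of order $n$ such that, for every sequence of Jacobi steps of order $n-2$, all iterates have the form (1) with $\operatorname{off}(Y_k)\geq1$.*

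Here the pivots need not be chosen by a program. Moreover, the standard part of every pivot block has simple eigenvalues, so the division problem never arises.

The third bound applies to every algorithm that works with a truncated input. In [8, Section 7.3], a series has *precision* $N$ if it is known modulo $\varepsilon^N$. A *limiting eigenvector* of a symmetric matrix $H$ over $\mathbb R[[\varepsilon]]$ is the standard part of a unit eigenvector. We say that precision $N$ *suffices* for $H$ if every limiting eigenvector of every symmetric $H'\equiv H \pmod{\varepsilon^N}$ is a limiting eigenvector of $H$.

**Theorem C (The precision of the series).** *Let $n\geq2$, and consider pencils $X+\varepsilon Y$ with $X$ and $Y$ real symmetric of order $n$.*

1. *For some pencil, two eigenvalues differ by a series of order exactly $\lfloor n/2\rfloor^2$, and precision $\lfloor n/2\rfloor^2$ does not suffice.*
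2. *Precision $\binom n2+1$ suffices for every pencil.*

### 1.3 Two Examples

Let
$$M=\begin{pmatrix}0&1&0\\1&0&1\\0&1&1\end{pmatrix}.$$
Its characteristic polynomial is $x^3-x^2-2x+1$, with the root $\lambda=2\cos(\pi/7)$. No eigenvalue of $M$ can be obtained from the rationals by square roots. This is the fact that prevents the construction of a regular heptagon.

**Example 1.1 (The QR algorithm).** On the matrix
$$\begin{pmatrix}0&1&&&&\\1&0&1&&&\\&1&1&\varepsilon&&\\&&\varepsilon&0&1&\\&&&1&0&1\\&&&&1&1\end{pmatrix},\tag{2}$$
no strategy of degree $2$ with rational constants converges over the dual numbers (Proposition 3.1). The limiting eigenvectors are spread equally over the two diagonal blocks. To mix the blocks, a shift would need a root infinitely close to an eigenvalue of $M$, and the strategy cannot compute such a shift. By Theorem A(2), there is no example of smaller order.

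**Example 1.2 (The Jacobi method).** On the matrix
$$\begin{pmatrix}0&1&0&0\\1&0&1&0\\0&1&1&\varepsilon\\0&0&\varepsilon&\lambda\end{pmatrix},$$
no sequence of ordinary Jacobi steps converges over the dual numbers (Section 6). A rotation that mixes the last coordinate with another one would need a second diagonal entry with standard part $\lambda$. Such an entry is never produced.

### 1.4 Related Work and the State of the Art

**Shift strategies.** Over $\mathbb R$, Wilkinson's single shift converges globally on symmetric tridiagonal matrices [15]. Banks, Garza-Vargas and Srivastava [2] use shifts of higher degree to overcome non-normality. Leite, Saldanha and Tomei [10] give a topological obstruction to the convergence of continuous shift strategies. Theorem A concerns symmetric matrices and allows discontinuous strategies, and its obstruction is arithmetic. A shift of high degree is a product of linear factors over an extension field, but a program need not be able to compute those factors.

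**Automatic differentiation and dual matrices.** Gilbert [6] proves the convergence of differentiated iterations under a contraction hypothesis. Walter, Lehmann and Lamour [13] observe that a branch in Householder's algorithm can spoil overloading, and compute Taylor coefficients of eigendecompositions by identifying multiplicities explicitly. Chen and Zhang [4] report that the power method and Rayleigh quotient iteration fail on dual quaternion matrices with eigenvalues that differ only in their dual parts. They treat such matrices by a three-step Jacobi method, which is not confined to the steps defined above. These failures concern particular procedures. We know of no earlier bound that covers all shift strategies or all pivot sequences.

**Infinitely close eigenvalues.** Over a non-archimedean field, roots cannot always be separated by elements of the coefficient field. This is a standard reason for the encoding of roots by Coste and Roy [5], and the same phenomenon underlies Theorem A(1). Usevich and Barthelmé [12] study the computation of limiting eigenvectors. Gaps with an exponent quadratic in $n$ are constructed for non-symmetric integer matrices in [1]. Plane curves whose branches have contact quadratic in the degree are classical; see [7]. Theorem C adapts the simplest such curves to symmetric pencils by the theorem of Helton and Vinnikov [9, 11].

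### 1.5 Outline

Section 2 collects the tools. Sections 3 and 4 prove the two parts of Theorem A, and Section 5 derives a version for real matrices. Sections 6 and 7 prove Theorems B and C. Section 8 lists limitations and open problems.

## 2 Fields, Standard Parts and an Invariant

This section recalls three known facts, constructs a matrix whose eigenvalues a given program cannot compute, and identifies a quantity that orthogonal similarity preserves.

**(F1)** By Tarski's theorem, each first-order formula over ordered fields is equivalent, in all real closed fields, to a quantifier-free formula [3]. A program can therefore test any fixed first-order condition in a bounded number of operations.

**(F2)** Sums of squares in $\Lambda$ have square roots in $\Lambda$, and orthogonal matrices over $\Lambda$ have entries in $\mathbb R[[\varepsilon]]$. Every symmetric matrix over $\mathbb R[[\varepsilon]]$ is orthogonally diagonalisable over $\mathbb R[[\varepsilon]]$ [8, Sections 4.6 and 4.8].

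**(F3)** Let $T$ be unreduced, and let $p_1(T),\dots,p_k(T)$ be invertible. The QR steps with these shifts keep the matrix unreduced, and $U_k$ is the orthogonal factor of a QR factorisation of $(p_1\cdots p_k)(T)$. This factor is unique up to the signs of its columns. The same holds for rational functions. A QL step with shift $q$ is a QR step with $1/q$, because $q(T)=QL$ gives $q(T)^{-1}=QL^{-T}$.

Call a subfield $F\subseteq\mathbb R$ *Euclidean* if it contains the square roots of its positive elements. Let $\mathbb K_F\subseteq\mathbb K$ be the field of series with coefficients in such an $F$. By the binomial series, $\mathbb K_F$ contains the square roots of its positive elements. Hence a program with constants in $F$ and inputs in $\mathbb K_F$ computes only elements of $\mathbb K_F$.

**Lemma 2.1.** *Let $m\geq3$, and let $F_0\subset\mathbb R$ be a countable field. There are a Euclidean field $F\supseteq F_0$ and an unreduced symmetric tridiagonal matrix $M$ of order $m$ over $F$ whose characteristic polynomial is irreducible over $F$. If $m\neq4$, then $F$ can be chosen to contain the real roots of all non-zero polynomials over $F$ of degree less than $m$.*

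*Proof.* Choose real $\lambda_1,\dots,\lambda_m$ that are algebraically independent over $F_0$, and put $f=\prod_j(x-\lambda_j)$. Over the field $F_1$ generated by $F_0$ and the coefficients of $f$, the Galois group of $f$ is $S_m$.

Put $r=m-1$ if $m\neq4$, and $r=2$ if $m=4$. Let $F\supseteq F_1$ be the smallest subfield of $\mathbb R$ that is closed under taking real roots of non-zero polynomials of degree at most $r$. Each finite subset of $F$ lies in a finite tower over $F_1$ whose steps have degree at most $r$.

Such a step replaces the Galois group of $f$ by a subgroup of index at most $r$. The group $A_m$ has no proper subgroup of index at most $r$, so the Galois group contains $A_m$ throughout the tower. Since $A_m$ is transitive, $f$ is irreducible over $F$.

The inner product $\sum_ja(\lambda_j)b(\lambda_j)$ on $F[x]/(f)$ is positive definite and takes values in $F$. Orthonormalise $1,x,\dots,x^{m-1}$, and let $M$ be the matrix of multiplication by $x$ in the resulting basis. ∎

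The next lemma is the invariance behind first-order degenerate perturbation theory. We need it for matrices $U$ that may involve fractional powers of $\varepsilon$. Orthogonal matrices over $\mathbb K$ have entries of modulus at most $1$, so their standard parts exist.

**Lemma 2.2.** *Let $H=X+\varepsilon Y$ be symmetric, let $U$ be orthogonal over $\mathbb K$, and suppose that $H'=U^THU=X'+\varepsilon Y'+o(\varepsilon)$, where $X,Y,X',Y'$ are real. Put $W=\operatorname{st}(U)$. If $x$ and $z$ are real eigenvectors of $X$ with the same eigenvalue $\lambda$, then*
$$(W^Tx)^T\,Y'\,(W^Tz)=x^TYz .$$

*Proof.* We have $X'=W^TXW$, so $z'=W^Tz$ satisfies $X'z'=\lambda z'$. Multiplying $HU=UH'$ by $x^T$ on the left and by $z'$ on the right gives
$$\lambda\,x^TUz'+\varepsilon\,x^TYUz'=\lambda\,x^TUz'+\varepsilon\,x^TUY'z'+o(\varepsilon).$$
Cancel the first terms, divide by $\varepsilon$ and take standard parts. ∎

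## 3 Shifts of Low Degree

This section proves Theorem A(1). For an unreduced symmetric tridiagonal matrix $M$ of order $m$, put
$$T_M(\varepsilon)=\begin{pmatrix}M&\varepsilon\,e_me_1^T\\ \varepsilon\,e_1e_m^T&M\end{pmatrix}=X+\varepsilon Y .$$
This matrix is unreduced over $\mathbb K$. The eigenvalues of $M$ are simple, and every eigenvector $u$ of $M$ has $u_1u_m\neq0$.

**Proposition 3.1.** *Let $m\geq3$, let $F$ be Euclidean, and suppose that $M$ has entries in $F$ and a characteristic polynomial $f$ that is irreducible over $F$. Run on $T_M(\varepsilon)$ a strategy of degree less than $m$, with constants in $F$ and with QR or QL steps. Then:*

1. *$\operatorname{st}(U_k)$ is block diagonal, with two blocks of order $m$;*
2. *there is a real $c>0$, depending only on $M$, such that every iterate of the form (1) satisfies $|(X_k)_{m-1,m}(Y_k)_{m,m+1}|\geq c$;*
3. *every column of $U_k$ is at distance greater than $1/2$ from every unit eigenvector of $T_M(\varepsilon)$.*

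*Proof.* (1) We show by induction that $U_k$ has entries in $\mathbb K_F$, that $H_k$ is unreduced, and that $\operatorname{st}(U_k)$ is block diagonal. Under these hypotheses, $\operatorname{st}(H_k)$ is block diagonal, and both blocks have characteristic polynomial $f$.

The next shift $p$ has coefficients in $\mathbb K_F$. Divide it by a coefficient of largest modulus, which does not change the step. Its standard part $\bar p$ is then a non-zero polynomial over $F$ of degree less than $m$, so it is coprime to $f$. Hence $\bar p(\operatorname{st}H_k)$ is invertible, and so is $p(H_k)$.

In $p(H_k)=QR$, the factor $Q$ is therefore given, up to signs, by the Gram–Schmidt process, and has entries in $\mathbb K_F$. The next iterate is unreduced by (F3). The matrix $R=Q^Tp(H_k)$ is finite, and
$$\operatorname{st}(Q)=\bar p(\operatorname{st}H_k)\,\operatorname{st}(R)^{-1}.$$
The right-hand side is block triangular. An orthogonal block triangular matrix is block diagonal, which completes the induction.

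(2) Write $\operatorname{st}(U_k)=\operatorname{diag}(W,W')$, and put
$$a=(X_k)_{mm},\qquad \alpha=(X_k)_{m-1,m},\qquad \beta=(Y_k)_{m,m+1}.$$
Let $\gamma$ be the least distance between two eigenvalues of $M$. Choose an eigenvalue $\lambda$ with $|\lambda-a|\geq\gamma/2$ and a unit eigenvector $u$ for it. Put $w=W^Tu$ and $w'=W'^Tu$.

The matrix $W^TMW$ is tridiagonal, and the last row of $W^TMWw=\lambda w$ reads $\alpha w_{m-1}=(\lambda-a)w_m$. Thus $|w_m|\leq2|\alpha|/\gamma$. Since $Y_k$ is tridiagonal, Lemma 2.2 with $x=(u,0)$ and $z=(0,u)$ gives
$$\beta\,w_mw'_1=u_mu_1 .$$
Hence $|\alpha\beta|\geq\gamma|u_1u_m|/2$. Take for $c$ the least of these bounds over the unit eigenvectors of $M$.

(3) Let $v$ be a unit eigenvector with eigenvalue $\mu$. Put $\lambda=\operatorname{st}(\mu)$, and define $u,x,z$ for this $\lambda$ as above. Then $\operatorname{st}(v)=sx+tz$ with $s^2+t^2=1$, and
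$$(\mu-\lambda)\,x^Tv=\varepsilon\,x^TYv,\qquad (\mu-\lambda)\,z^Tv=\varepsilon\,z^TYv .\tag{3}$$
It follows that $(x^TYv)(z^Tv)=(z^TYv)(x^Tv)$. Now $x^TYx=z^TYz=0$ and $x^TYz\neq0$, so taking standard parts gives $t^2=s^2$.

Each half of $\operatorname{st}(v)$ therefore has norm $1/\sqrt2$. By (1), each column of $\operatorname{st}(U_k)$ vanishes on one half. The standard part of the distance is thus at least $1/\sqrt2$. ∎

*Proof of Theorem A(1).* Apply Lemma 2.1 to the field generated by the constants of the strategy, and use Proposition 3.1. If $n$ is odd, take $T_M(\varepsilon)\oplus(0)$; steps on the last block change nothing. ∎

Example 1.1 is the case in which $F$ is the field of real constructible numbers.

**Remark 3.2 (Stronger programs).** The proof uses only that the coefficients of the shifts lie in $\mathbb K_F$. It remains valid if the program can read off the coefficients of a series.

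For $m\neq4$, it also remains valid if the program can extract roots in $\mathbb K$ of polynomials of degree less than $m$, such as the eigenvalues of smaller submatrices. Indeed, by the Newton–Puiseux construction, each successive coefficient of such a root satisfies a non-zero polynomial of degree less than $m$ over $F$.

**Remark 3.3 (Deflation).** The entry in position $(m,m+1)$ is infinitesimal, but it cannot be discarded. By Lemma 2.2 with $x=z$, the two diagonal blocks of an iterate (1) have the eigenvalues $\lambda+o(\varepsilon)$. By (3), the true eigenvalues are $\lambda\pm u_1u_m\varepsilon+o(\varepsilon)$.

## 4 Shifts of Degree $\lfloor n/2\rfloor$

This section proves Theorem A(2). We first find a polynomial whose values separate the eigenvalues, however close they are. Rational interpolation then halves its degree. Finally we combine the resulting polynomials into shifts under which the iteration contracts in every order.

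Throughout, $T$ is an unreduced symmetric tridiagonal matrix of order $n\geq2$ over $\mathbb R[[\varepsilon]]$, and $m=\lfloor n/2\rfloor$. Real matrices are included. By (F2),
$$T=V\operatorname{diag}(\lambda_1,\dots,\lambda_n)V^T$$
over $\mathbb R[[\varepsilon]]$. The $\lambda_j$ are distinct, although their standard parts need not be. A numbering of them determines $V$ up to signs. All polynomials have coefficients in $\Lambda$.

### 4.1 Separating the Eigenvalues

**Lemma 4.1.** *Fix a rational $\eta\in(0,1)$. In a number of operations bounded in terms of $n$ and $\eta$, a program working in $\Lambda$ can compute from $T$ a finite list of pairs $(p,q)$ of polynomials of degree at most $m$, with $q(T)$ invertible, that has the following property. For every real $y\in[-1,1]^n$, some pair satisfies*
$$|p(\lambda_j)/q(\lambda_j)-y_j|\leq\eta\qquad(1\leq j\leq n).$$

*Proof.* Orthonormalise $1,x,\dots,x^{n-1}$ for the inner product
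$$\operatorname{tr}\bigl(a(T)b(T)\bigr)=\sum_ja(\lambda_j)b(\lambda_j).$$
By (F2) this can be done in $\Lambda$. For the resulting polynomials $b_1,\dots,b_n$, the matrix $O=(b_k(\lambda_j))_{j,k}$ is orthogonal. The polynomial $g_c=\sum_kc_kb_k$ has the vector of values $Oc$.

Put $e=n-1-m\leq m$. The equation
$$p(T)=g_c(T)\,q(T),\qquad \deg p\leq m,\quad\deg q\leq e,\tag{4}$$
is equivalent to the $n$ linear conditions $p(\lambda_i)=z_iq(\lambda_i)$, where $z=Oc$. There are $n+1$ unknowns, so elimination in (4) gives a non-zero solution.

Suppose that $q(\lambda_j)=0$. Then $p(\lambda_j)=0$. Dividing both polynomials by $x-\lambda_j$ shows that the square matrix with rows
$$\bigl(1,\lambda_i,\dots,\lambda_i^{m-1},\ z_i,z_i\lambda_i,\dots,z_i\lambda_i^{e-1}\bigr),\qquad i\neq j,$$
is singular. Its determinant $\Delta_j(z)$ is a polynomial of degree at most $e$ in $z$. It is not the zero polynomial, because for $z_i=\lambda_i^m$ it is a Vandermonde determinant. Thus $q(T)$ is invertible unless $c$ is a zero of
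$$\Delta(c)=\prod_j\Delta_j(Oc),$$
which is a non-zero polynomial of degree at most $n^2$.

Let $\Gamma$ be the grid in $[-n-1,n+1]^n$ with spacing $\eta/(n(n^2+1))$. The program solves (4) for each $c\in\Gamma$, and lists the solutions with $q(T)$ invertible.

Given $y$, we have $\|O^Ty\|\leq\sqrt n$. So $\Gamma$ contains a product of $n$ sets, each with $n^2+1$ elements, all of whose points are within distance $\eta$ of $O^Ty$. The polynomial $\Delta$ cannot vanish on this whole product. A point $c$ of it with $\Delta(c)\neq0$ gives a listed pair, and $\|Oc-y\|\leq\eta$. ∎

### 4.2 Coefficientwise Convergence

Separated values are not enough. Near a repelling diagonal matrix, the QR iteration magnifies an infinitesimal error indefinitely. The following condition excludes this.

**Definition 4.2.** Let $U$ be orthogonal over $\Lambda$, and let $h$ be a rational function with $h(T)$ defined and invertible. A numbering of the eigenvalues is *adapted* to $(h,U)$ if:

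1. $V^TU=LR$, where $R$ is upper triangular and $L$ is unit lower triangular with $|L_{ij}|\leq1$;
2. $|h(\lambda_{j+1})|\leq\frac12|h(\lambda_j)|$ for $1\leq j<n$.

The next proof follows Wilkinson's proof for the unshifted algorithm [14].

**Lemma 4.3.** *Let the numbering be adapted to $(h,U)$. Let $a$ be a polynomial such that $a(T)$ is invertible and $a(\lambda_i)/a(\lambda_j)$ is finite for $i>j$. Then, up to the signs of its columns, the orthogonal factor of $a(T)h(T)^kU$ tends coefficientwise to $V$. If the data are real and $a=1$, its distance from $V$ is at most $C_n2^{-k}$, where $C_n$ depends only on $n$.*

*Proof.* Put $D_k=\operatorname{diag}\bigl(a(\lambda_j)h(\lambda_j)^k\bigr)$ and $L_k=D_kLD_k^{-1}$. Then
$$a(T)h(T)^kU=V\,L_k\,(D_kR),$$
so the required factor is $V$ times the orthogonal factor of $L_k$.

For $i>j$, the entry $(L_k)_{ij}$ is a fixed element of $\mathbb R[[\varepsilon]]$ multiplied by $\rho^k$, where $\rho=h(\lambda_i)/h(\lambda_j)$ has modulus at most $\frac12$. For fixed $s$, the binomial theorem shows that the coefficient of $\varepsilon^s$ in $\rho^k$ is $O(k^s2^{-k})$. Hence $L_k\to I$ coefficientwise.

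For a power series matrix with invertible constant term, each coefficient of the Gram–Schmidt factor is a continuous function of finitely many coefficients of the matrix. This proves the first claim. The second holds because the Gram–Schmidt map is Lipschitz on the compact convex set of real unit lower triangular matrices with entries in $[-1,1]$. ∎

### 4.3 The Strategy

*Proof of Theorem A(2).* The unreduced blocks can be treated in rotation, so it suffices to treat $T$.

*Step 1: a separating quotient.* By Lemma 4.1 and (F1), the program can find $p$ and $q$ of degree at most $m$ for which the values $g_j=p(\lambda_j)/q(\lambda_j)$ lie in $[-2,2]$ and are at least $1/(2n)$ apart. For example, take $y_j=j/n$ and $\eta=1/(4n)$. The numbers $\gamma_j=\operatorname{st}(g_j)$ are distinct.

*Step 2: the search.* For positive integers $N$ and $B$ and rationals $t_1,\dots,t_n$, let $U$ be the orthogonal factor of $q(T)^N$, and put
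$$p_s=p-t_sq,\qquad h=p_1\cdots p_n .$$
Call the tuple $(N,B,t_1,\dots,t_n)$ *good* if $h(T)$ is invertible and some numbering adapted to $(h,U)$ satisfies
$$|p_s(\lambda_i)|\leq B\,|p_s(\lambda_j)|\qquad\text{for all $s$ and all $i>j$.}\tag{5}$$
This is a fixed first-order condition on $T,U,p,q,B$ and the $t_s$. The program enumerates the tuples and tests them by (F1) until it finds a good one.

It then takes $N$ steps with the shift $q$, and afterwards uses the shifts $p_1,\dots,p_n$ cyclically. By (F3), the accumulated matrices are the orthogonal factors of
$$(p_1\cdots p_s)(T)\,h(T)^kU,\qquad 0\leq s<n .$$
By (5) and Lemma 4.3, the iteration converges to all orders. The only square roots taken are norms, so the computation stays in $\Lambda$. It remains to show that a good tuple exists.

*Step 3: the choice of $N$.* Number the eigenvalues so that the orders in $\varepsilon$ of the $q(\lambda_j)$ are non-decreasing. Partition the indices into blocks on which this order is constant.

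Since $T$ is unreduced, $V_{kj}=V_{1j}\pi_{k-1}(\lambda_j)$, where $V_{1j}\neq0$ and $\pi_{k-1}$ is a polynomial of degree exactly $k-1$. By the Vandermonde formula, the leading principal minors of $V^T$ are non-zero. Thus $V^T=L'R'$, where $R'$ is block upper triangular and $L'$ is block lower triangular with identity diagonal blocks.

With $D=\operatorname{diag}(q(\lambda_j))$, we have
$$V^Tq(T)^N=(D^NL'D^{-N})(D^NR').$$
Fix $N$ so large that $D^NL'D^{-N}-I$ is infinitesimal. Then $V^TU=(D^NL'D^{-N})R''$ with $R''$ finite and block upper triangular. Hence $\operatorname{st}(V^TU)$ is orthogonal and block upper triangular, and so it is block diagonal.

Apply Gaussian elimination with partial pivoting to $V^TU$. By induction, each Schur complement is finite and has an invertible block diagonal standard part. Each pivot therefore lies in the current block. The row exchanges renumber the eigenvalues within the blocks, and they give condition (1) of Definition 4.2. In this numbering, $q(\lambda_i)/q(\lambda_j)$ is still finite for $i>j$.

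*Step 4: the choice of the $t_j$ and of $B$.* For a small real $\delta>0$, choose rationals $t_j$ with $\delta^j\leq t_j-\gamma_j\leq2\delta^j$. Every $g_i-t_s$ is then a unit of $\mathbb R[[\varepsilon]]$. Since
$$p_s(\lambda_i)=q(\lambda_i)(g_i-t_s),$$
the matrix $h(T)$ is invertible, and (5) holds for some $B$.

The $\gamma_j$ are distinct, so $\prod_s|\gamma_j-t_s|$ lies between two fixed positive multiples of $\delta^j$ as $\delta\to0$. Consequently
$$\frac{h(\lambda_{j+1})}{h(\lambda_j)}=\Bigl(\frac{q(\lambda_{j+1})}{q(\lambda_j)}\Bigr)^{n}\,\frac{\prod_s(g_{j+1}-t_s)}{\prod_s(g_j-t_s)}$$
is finite, with standard part $O(\delta)$. For small $\delta$, condition (2) of Definition 4.2 holds, and the tuple is good. ∎

## 5 The Same Threshold for Real Matrices

Replacing $\varepsilon$ by a small real number gives a statement about ordinary eigenvectors. Say that a strategy has *located the eigenvectors* once $U_k$ is within $1/2$, in the operator norm, of an orthogonal eigenvector matrix of the input. Each QR or QL step counts as at least one operation.

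**Corollary 5.1.** *Consider strategies with QR and QL steps, run in exact real arithmetic.*

1. *Let $n\geq6$. Some strategy of degree $d$ locates the eigenvectors of all real symmetric tridiagonal matrices of order $n$, in a number of operations bounded independently of the input, if and only if $d\geq\lfloor n/2\rfloor$.*
2. *On the matrix (2), with a real $t$ in place of $\varepsilon$, every strategy of degree $2$ with rational constants needs $\Omega(\log\log(1/t))$ operations to locate the eigenvectors as $t\to0^+$.*

*Proof.* (1) Suppose that $d\geq\lfloor n/2\rfloor$, and treat each unreduced block separately. Partial pivoting on $V^T$ gives a numbering that satisfies condition (1) of Definition 4.2 with $U=I$. Apply Lemma 4.1 with $y_j=4^{-j}$ and $\eta=4^{-n-1}$. For some listed pair, the numbering is adapted to $(p/q,I)$, and (F1) finds such a pair. Alternate QR steps with shift $p$ and QL steps with shift $q$. By (F3) and Lemma 4.3, the error after $k$ pairs of steps is at most $C_n2^{-k}$.

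Conversely, let $d<\lfloor n/2\rfloor$, and take the matrix from the proof of Theorem A(1), with $t$ in place of $\varepsilon$. Let $\varphi_N(t)$ state that, within $N$ operations, the first column of some $U_k$ comes within $1/2$ of a unit eigenvector. This is a finite disjunction, over the possible sequences of instructions, of existential formulas.

By Proposition 3.1(3), $\varphi_N(\varepsilon)$ is false. A real polynomial has the same sign at $\varepsilon$ as at every sufficiently small $t>0$. By (F1), $\varphi_N(t)$ is false for all such $t$. Since $N$ is arbitrary, there is no uniform bound.

(2) Introduce a variable for each intermediate result. Each disjunct of $\varphi_N$ then has $O(N)$ quantified variables, and integer polynomials of bounded degree and bounded height. By [3, Theorem 14.16], eliminating these variables gives a quantifier-free formula in $t$ whose integer coefficients have $2^{O(N)}$ bits.

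By Cauchy's bound, the non-zero roots of its polynomials have modulus greater than $2^{-2^{CN}}$, where $C$ depends only on the strategy. For smaller $t>0$ these polynomials have the same signs as at $\varepsilon$, so $\varphi_N(t)$ is false. Thus $N\geq C^{-1}\log_2\log_2(1/t)$ operations are needed. ∎

## 6 The Jacobi Method

For the Jacobi method we place the inaccessible eigenvalue in the input. It sits in a block of its own, and the steps never transfer it to the standard parts of the other entries.

*Proof of Theorem B.* Put $m=n-1$, so that $m\geq3$ and $m\neq4$. Take $F$ and $M$ from Lemma 2.1, with $F$ closed under real roots of polynomials of degree less than $m$. Let $\gamma$ be the least distance between two eigenvalues of $M$.

Classical Jacobi rotations, with the largest off-diagonal entry as pivot, keep the entries in $F$ and make $\operatorname{off}(M)$ tend to $0$. We may therefore replace $M$ by an orthogonally similar matrix over $F$ with $\operatorname{off}(M)<\gamma/4$. Let $Mu=\lambda u$ with $\|u\|=1$, so that $\lambda\notin F$, and put
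$$H=X+\varepsilon Y=\begin{pmatrix}M&\varepsilon u\\ \varepsilon u^T&\lambda\end{pmatrix}.$$

We claim that $U_k$ has entries in $\mathbb R[[\varepsilon]]$ and that
$$\operatorname{st}(U_k)=\operatorname{diag}(W_k,1)\,\Pi_k ,\tag{6}$$
where $\Pi_k$ is a signed permutation matrix, $W_k$ is orthogonal over $F$, and $M_k=W_k^TMW_k$ satisfies $\operatorname{off}(M_k)<\gamma/4$.

Assume this for $k$. By Weyl's inequality, the diagonal entries of $M_k$ are more than $\gamma/2$ apart. A second application shows that every principal submatrix of $M_k$ has simple eigenvalues. If the submatrix has order less than $m$, its eigenvalues lie in $F$, and so do the entries of its unit eigenvectors. In particular, its eigenvalues differ from $\lambda$.

Up to a signed permutation, the standard part of the next pivot block is such a submatrix, or its direct sum with $(\lambda)$. It therefore has simple eigenvalues. The diagonalising matrix is consequently unique up to a signed permutation, and has entries in $\mathbb R[[\varepsilon]]$ by (F2). Its standard part diagonalises the standard part of the block. So, up to a signed permutation, it respects the direct sum and has entries in $F$. A Jacobi step does not increase the off-diagonal norm of the standard part, and the claim follows.

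Put $x=(u,0)$ and $z=e_n$. By (6), the unit vectors $x_k=\operatorname{st}(U_k)^Tx$ and $z_k=\operatorname{st}(U_k)^Tz$ have disjoint supports. Lemma 2.2 and the Cauchy–Schwarz inequality give
$$1=x^TYz=x_k^TY_kz_k\leq\operatorname{off}(Y_k).\qquad∎$$

For Example 1.2, let $F$ be the field of real constructible numbers. No bound on $\operatorname{off}(M)$ is needed. A double eigenvalue of a $2\times2$ principal submatrix of $M_k$ would lie in $F$ and, by interlacing, would be an eigenvalue of $M$, which is impossible. The rest of the proof gives $\operatorname{off}(Y_k)\geq|u_3|>0$.

## 7 The Precision of the Series

This section proves Theorem C. We use the theorem of Helton and Vinnikov [9] in the form given in [11]. Let $\phi(x,y,w)$ be a real form of degree $m$ that is monic in $x$ and has only real roots in $x$ for all real $y,w$. Then $\phi=\det(xI-wX-yY)$ for some real symmetric matrices $X$ and $Y$ of order $m$.

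**Lemma 7.1.** *For each $m\geq1$ there is a real form $\phi(x,y,w)$ of degree $m$, with a positive coefficient of $x^m$, such that $\phi(0,y,w)=\pm y^m$ and $\phi$ has $m$ distinct real roots in $x$ for every real $(y,w)\neq0$.*

*Proof.* For $m=1$ take $x-y$. For $m\geq2$, define matrices $A$ and $B$ of order $m$ by $A_{ij}=1$ if $i+j=m$ and $B_{ij}=1$ if $i+j=m+1$, with all other entries zero. Then $A$ has rank $m-1$, and $\det(yB+wA)=\pm y^m$.

The complex Hermitian matrices of corank at least $2$ form a set of real dimension $m^2-4$. Adding the real span of $A$ and $B$ to this set gives a set of dimension at most $m^2-2$. Choose a positive definite Hermitian $P$ outside the latter set. Then $xP-yB-wA$ has corank at most $1$ for every real $(x,y,w)\neq0$.

Put $\phi=\det(xP-yB-wA)$. Its roots in $x$ are the eigenvalues of the Hermitian matrix $P^{-1/2}(yB+wA)P^{-1/2}$, and the bound on the corank makes them simple. ∎

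*Proof of Theorem C.* (1) Put $m=\lfloor n/2\rfloor$, and take $\phi$ from Lemma 7.1. By compactness of the circle $y^2+w^2=1$, the form $\phi+\delta x^m$ has the same properties for a small $\delta>0$. Make the two forms monic and represent them by real symmetric pencils. Let $H=X+\varepsilon Y$ be the direct sum of these pencils, together with the block $(1)$ if $n$ is odd.

Each of $\phi(x,\varepsilon,1)$ and $\phi(x,\varepsilon,1)+\delta x^m$ has exactly one infinitesimal root. Call these $\lambda$ and $\mu$. Write
$$\phi(x,\varepsilon,1)=(x-\lambda)\psi(x),$$
where $\psi$ takes unit values on $\varepsilon\mathbb R[[\varepsilon]]$. Setting $x=0$ shows that $\lambda$ has order $m$, and the same argument applies to $\mu$. Setting $x=\mu$ gives
$$(\mu-\lambda)\,\psi(\mu)=-\delta\mu^m ,$$
so $\mu-\lambda$ has order exactly $m^2$.

Both $\lambda$ and $\mu$ are simple eigenvalues of $H$. Let $u$ and $v$ be their unit eigenvectors, and put
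$$H'=H+\tfrac12(\lambda-\mu)\bigl(uv^T+vu^T-uu^T+vv^T\bigr).$$
Then $H'\equiv H\pmod{\varepsilon^{m^2}}$, and $(u+v)/\sqrt2$ is an eigenvector of $H'$. Every unit eigenvector of $H$ is $\pm u$, $\pm v$, or orthogonal to both. So $\operatorname{st}(u+v)/\sqrt2$ is not a limiting eigenvector of $H$.

(2) Let $H$ be any symmetric pencil of order $n$, and put $N=\binom n2$. The minimal polynomial of $H$ has coefficients in $\mathbb R[\varepsilon]$ and has no repeated roots. Its roots grow at most linearly as $\varepsilon\to\infty$, so its discriminant is a non-zero polynomial of degree at most $2N$. The discriminant is the product of the squared differences of the distinct eigenvalues, all of which lie in $\mathbb R[[\varepsilon]]$. Each difference therefore has order at most $N$.

Let $H'\equiv H\pmod{\varepsilon^{N+1}}$, and let $H'v=\mu v$ with $\|v\|=1$. For each spectral projector $P_\lambda$ of $H$,
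$$(\lambda-\mu)P_\lambda v=P_\lambda(H-H')v=O(\varepsilon^{N+1}).$$
At most one of the distinct eigenvalues $\lambda$ has $\lambda-\mu=O(\varepsilon^{N+1})$. For all the others, $P_\lambda v$ is infinitesimal. Hence $v$ is infinitely close to a unit eigenvector of $H$. ∎

## 8 Conclusion and Future Work

### 8.1 Summary of Contributions

Computing in the completed localisation removes the obstacle to division, but convergence needs more. This is so already for the quiver with one loop, which is tame. The table gives the bounds for matrices of order $n$, in the models of Sections 1.1 and 1.2.

| Resource | Range | Not enough | Enough |
|---|---|---|---|
| Degree of the computed shifts | $n\geq6$ | $\lfloor n/2\rfloor-1$ | $\lfloor n/2\rfloor$ |
| Order of the Jacobi steps | $n=4$, $n\geq6$ | $n-2$ | $n$ (trivially) |
| Precision of a pencil | $n\geq2$ | $\lfloor n/2\rfloor^2$ | $\binom n2+1$ |

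### 8.2 Limitations and Open Problems

- *Exact arithmetic.* Rounding, and deflation or clustering by a tolerance, change the input and are not covered by Theorems A and B. Neither are methods that diagonalise the standard part first and then treat the dual part, as in [4, 13] and [8, Section 6.4].
- *Cost.* The strategy of Section 4 shows that the lower bound is sharp. It uses a search, and we claim no efficiency or numerical stability for it.
- *Remaining cases.* We have not decided whether single shifts suffice for $n=4$ and $n=5$. For the Jacobi method, steps of order $n-1$, and steps of order $3$ when $n=5$, are not treated. The two bounds of Theorem C differ asymptotically by a factor of $2$.
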